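# CONFIDENCE BANDS OF ASYMPTOTICALLY LEAST VOLUME FOR JUMP CURVES

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression surface may jump across an unknown curve. We determine how small a simultaneous confidence band for that curve can be, and attain the bound without knowing the error distribution. The curve is the graph of a function of $d\ge1$ variables that is convex or lies in a known Hölder-type class. On each side, the law of the response is arbitrary apart from a known modulus of weak continuity in the covariates. Our band has at least nominal coverage for every sample size and design. Suppose further that the design is random with a continuous positive density, the jump vanishes nowhere, and the curve avoids the top and bottom of the design region. Then the volume of the band is locally asymptotically minimax, including the constant. In the convex case this requires bounded second derivatives, and volume is measured away from the boundary. The constant depends on the errors through two Kullback–Leibler divergences. Bands that are smaller by a fixed factor have local worst-case coverage tending to zero.

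*Keywords:* Change point; confidence band; convexity; edge estimation; fault line; Kullback–Leibler divergence; local asymptotic minimax; nonparametric regression

2020 Mathematics Subject Classification: Primary 62G15; Secondary 62G08, 62C20

## 1. Introduction

A response that depends on several covariates can change abruptly across a curve, as it does at an edge in an image or along a geological fault. For a single covariate, Gijbels, Hall and Kneip (2004) emphasised that the error in locating a jump is governed by the whole distribution of the regression errors. They obtained confidence intervals by learning that distribution from residuals. With two or more covariates the jump point becomes a curve or hypersurface, and a confidence statement must hold along all of it. We ask how small such a band can be for a given error distribution, and whether that size can be achieved when the distribution is unknown.

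The simplest case shows the form of the answer. Let $n$ design points be uniformly distributed on the unit square, and let the jump occur along the graph of $\phi:[0,1]\to(0,1)$, where it is known that $|\phi'|\le L$. Let the response have law $P$ below the graph and $Q\ne P$ above it. In the local minimax sense, the least area of a confidence band is

$$
\Big(\frac{\log n}{n}\Big)^{1/2}\left[\Big\{\frac1{\mathrm{KL}(Q\|P)^{1/2}}+\frac1{\mathrm{KL}(P\|Q)^{1/2}}\Big\}\int_0^1\Big\{\frac{L^2-\phi'(s)^2}{2L}\Big\}^{1/2}ds+o(1)\right],
$$

where KL denotes Kullback–Leibler divergence. This area is attained by a band that uses neither $P$ nor $Q$ and has at least nominal coverage for every $n$.

We prove the corresponding result in every dimension, for Hölder classes of every order and for convex curves. The two laws may vary with the covariates, subject to a known modulus of continuity. They need have neither densities nor moments. The results on size require a random design with a continuous positive density, and a jump that is present along the whole curve. For convex curves they also require bounded second derivatives and are stated away from the boundary, but no bound on the derivatives has to be known.

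The efficient band is not an estimator plus or minus a critical value. For flat curves in a Hölder ball, with uniform design, a constant jump and Gaussian errors, every band of constant width loses a factor of at least $2^{\beta/(\beta+d)}$ in volume, where $\beta$ is the order of smoothness.

The closest earlier work on bands for jump curves is that of Hall and Rau (2002), who use local likelihood, and Bengs, Eulert and Holzmann (2019), who use a kernel contrast on a grid. Their guarantees are asymptotic. Minimax rates for estimating the curve are given by Korostelev and Tsybakov (1993). We know of no earlier sharp bound for the volume of a band, even when the errors are known to be Gaussian. For a single change point, Ritov (1990) studies efficient estimation with unknown distributions, and Hore and Ramdas (2026) give distribution-free confidence sets under exchangeability within segments.

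Several of our tools are borrowed. Sharp constants were linked to extremal problems by Korostelev (1993) and Donoho (1994) for estimating a smooth regression mean, and by Dümbgen (2003) for bands under shape constraints. Intersecting a multiscale acceptance region with a class of functions follows Dümbgen (2003) and Davies, Kovac and Meise (2009). Averages of local likelihood ratios are used for detection by Chan and Walther (2013), and calibration by Markov's inequality is as in Wasserman, Ramdas and Balakrishnan (2020). The lower bound combines a product prior with the argument behind Stein's lemma (Chernoff (1956)).

The model and the bound are set out in Section 2, and the band in Section 3. Section 4 evaluates the bound in examples. The theorems are stated in Section 5 and proved in Appendix A.

## 2. The estimation problem

### 2.1. Model

We observe pairs $(X_i,Y_i)$, $1\le i\le n$, where $n\ge2$, $X_i=(S_i,T_i)\in[0,1]^d\times[0,1]$ and $Y_i\in\mathbb R$. The parameter is a triple $\theta=(\phi,P,Q)$. Given the design, the $Y_i$ are independent with laws $\theta_{X_i}$, where for $x=(s,t)$

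$$
\theta_x=\begin{cases}P_x&\text{if }t\le\phi(s),\\ Q_x&\text{if }t>\phi(s).\end{cases}\tag{1}
$$

We call $\phi$ a curve whatever the value of $d$. The maps $x\mapsto P_x$ and $x\mapsto Q_x$ are defined on $[0,1]^{d+1}$ and have a given modulus of continuity $\omega$ in the bounded Lipschitz metric. The choice of $\omega$ does not affect our constants, so it may be very conservative.

The main example is the *additive model*

$$
Y_i=g_1(X_i)\mathbf 1\{T_i\le\phi(S_i)\}+g_2(X_i)\mathbf 1\{T_i>\phi(S_i)\}+\varepsilon_i .\tag{2}
$$

Here $g_1$ and $g_2$ have modulus $\omega$, and the errors are independent of the design and of each other, with any common law. Model (1) also allows heteroscedasticity, discrete responses, and jumps that leave the mean unchanged.

### 2.2. Classes of curves

Let $\beta>0$, let $k$ be the largest integer strictly less than $\beta$, and put

$$
[\psi]_\beta=\sup_{s\ne s'}\frac{|D^k\psi(s)-D^k\psi(s')|}{|s-s'|^{\beta-k}} .
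$$

Fix one of the following constraints. A continuous function on a convex subset of $\mathbb R^d$ that satisfies it is called *admissible*.

**(a)** $\beta$ is not an integer, and $[\psi]_\beta\le L$, where $L>0$.

**(b)** $\beta$ is an integer, $[\psi]_\beta<\infty$, and $D^\beta\psi\in\mathcal A$ almost everywhere. Here $\mathcal A$ is a compact convex set of symmetric tensors with nonempty interior. A ball centred at zero gives the usual Hölder class.

**(c)** $\beta=2$ and $\psi$ is convex. In this case $\mathcal A$ denotes the cone of nonnegative definite matrices.

Admissibility is preserved by translations, averages, locally uniform limits, addition of polynomials of degree at most $k$, and the scalings $\psi\mapsto\lambda^{-\beta}\psi(\lambda\,\cdot)$, $\lambda>0$.

Let $\Theta$ be the set of triples in which $\phi:[0,1]^d\to[0,1]$ is admissible and $P,Q$ have modulus $\omega$.

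### 2.3. The information bound

Define

$$
\gamma=\frac d{\beta+d},\qquad h=\Big(\frac{\log n}n\Big)^{1/(\beta+d)},\qquad r=h^\beta .
$$

Thus $nh^dr=\log n$ and $h^d=n^{-\gamma+o(1)}$. Let the design have density $f$, and suppose that $[\phi]_\beta<\infty$. For $x=(s,\phi(s))$ put

$$
K_+(s)=f(x)\,\mathrm{KL}(Q_x\|P_x),\qquad K_-(s)=f(x)\,\mathrm{KL}(P_x\|Q_x).
$$

These may be infinite. If $\beta$ is an integer, let $q_s(z)=D^\beta\phi(s)[z,\dots,z]/\beta!$, which exists and is admissible for almost every $s$. Otherwise let $q_s=0$.

For $v:\mathbb R^d\to\mathbb R$ with positive and negative parts $v^+$ and $v^-$, define the *cost*

$$
C_s(v)=K_+(s)\int v^++K_-(s)\int v^-,
$$

with $\infty\cdot0=0$. Then put

$$
\kappa_\pm(s)=\sup\{\pm v(0):\ v\text{ is bounded},\ v+q_s\text{ is admissible},\ C_s(v)\le\gamma\}.\tag{3}
$$

The least volume of a band over a cube $I$ will be shown to be $r\{V(\theta)+o(1)\}$, where

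$$
V(\theta)=\int_I\{\kappa_+(s)+\kappa_-(s)\}\,ds.\tag{4}
$$

The heuristic reason is as follows. Adding $rv\{(\cdot-s)/h\}$ to the true curve typically multiplies the likelihood by about $n^{-C_s(v)}$. There are about $n^\gamma$ disjoint places where this can be done. If $C_s(v)<\gamma$, these alternatives are individually improbable but collectively too probable to discard, so a valid band must contain nearly all of them.

## 3. Band estimation

### 3.1. Testing a candidate

Fix $\alpha\in(0,1)$. Each candidate $\theta'=(\psi,P',Q')\in\Theta$ undergoes two tests. The first will determine the rate, and the second the constant. Write $\bar{\mathbb R}=[-\infty,\infty]$ and $\nu e=\int e\,d\nu$.

Let $\bar n$ be the least power of 2 with $\bar n\ge n$. Let $\mathcal W$ be the collection of slabs

$$
W=\{(s,t):s\in J,\ p(s)<t\le p(s)+\ell\}.
$$

Here $J\subseteq[0,1]^d$ is a dyadic cube of side at least $1/\bar n$, and $p$ is a polynomial of degree at most $k$. The height $\ell>0$ and the coefficients of $p$ are multiples of $1/\bar n$ in $[-\bar n,\bar n]$. Thus $\log\#\mathcal W=O(\log n)$. Let $N(W)$ be the number of design points in $W$, and let $e_1,e_2,\dots$ be dense in the unit ball of $C(\bar{\mathbb R})$.

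**Step 1.** Retain $\theta'$ only if, for all $W\in\mathcal W$ and $m\ge1$,

$$
\Big|\sum_{X_i\in W}\{e_m(Y_i)-\theta'_{X_i}e_m\}\Big|^2\le2N(W)\log\big(2^{m+2}n\,\#\mathcal W/\alpha\big).\tag{5}
$$

A *score* is a continuous, compactly supported function $w(z,\tau,y)$ on $\mathbb R^d\times\mathbb R\times\bar{\mathbb R}$ that vanishes when $\tau=0$. Fix a sequence of scores $w_1,w_2,\dots$ that contains, for each integer $R$, a uniformly dense subset of the scores supported in $\{|z|\le R,|\tau|\le R\}$. Put

$$
w_{m,s,i}(y)=w_m\Big(\frac{S_i-s}h,\frac{T_i-\psi(S_i)}r,y\Big),\qquad
\Lambda_m(s)=\sum_{i=1}^n\big\{w_{m,s,i}(Y_i)-\log\theta'_{X_i}e^{w_{m,s,i}}\big\}.
$$

**Step 2.** Retain $\theta'$ only if

$$
\sum_{m\ge1}2^{-m}\int_{[0,1]^d}e^{\Lambda_m(s)}\,ds\le2/\alpha.\tag{6}
$$

The scores are positioned relative to the candidate curve. The test therefore pays for searching along the curve, but pays nothing for searching over heights or slopes. This is what makes the constant sharp.

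### 3.2. The band

Call a candidate *accepted* if it passes both steps. Define

$$
\hat\phi_-(s)=\inf\{\psi(s):\theta'\text{ accepted}\},\qquad
\hat\phi_+(s)=\sup\{\psi(s):\theta'\text{ accepted}\},\tag{7}
$$

and set both equal to zero if no candidate is accepted. The region between them is the multivariate counterpart of the confidence pillar of Gijbels *et al.* (2004).

The construction uses only $\alpha$, $\omega$ and the class of curves. Its purpose is to show what is statistically attainable, and we do not claim an efficient algorithm for (7).

## 4. Examples

Let $\upsilon_d$ denote the volume of the unit ball in $\mathbb R^d$.

### 4.1. Lipschitz and rougher curves

Let $\beta=1$, let $\mathcal A$ be the centred ball of radius $L$, and write $A=\nabla\phi(s)$. Any $v$ in (3) with $v(0)=u>0$ satisfies $v^+(z)\ge(u-L|z|-A\cdot z)^+$. If $|A|<L$, the right-hand side is bounded and becomes admissible on adding $q_s$. Its integral is

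$$
\frac{u^{d+1}\upsilon_dL}{(d+1)(L^2-|A|^2)^{(d+1)/2}} .
$$

If $|A|=L$, the integral is infinite. The same argument applies to $-v$, so

$$
\kappa_\pm(s)=\{L^2-|\nabla\phi(s)|^2\}^{1/2}\Big\{\frac d{\upsilon_dLK_\pm(s)}\Big\}^{1/(d+1)}.\tag{8}
$$

For $\beta<1$ the extremal function is $(u-L|z|^\beta)^+$, which gives

$$
\kappa_\pm(s)=L^{\gamma}\Big\{\frac d{\beta\upsilon_dK_\pm(s)}\Big\}^{1-\gamma}.
$$

Table 1 evaluates (8) for several error laws. With exponential errors, only one side of the curve contributes to first order. With uniform errors, the area is $o_P(r)$.

TABLE 1: Model (2) with $f=1$ and $g_2-g_1=\delta>0$. The last column is for $d=\beta=L=\delta=1$, constant $\phi$ and $I=[0,1]$.

| Standard error law | $K_+$ | $K_-$ | $V(\theta)$ |
|---|---|---|---|
| Normal | $\delta^2/2$ | $\delta^2/2$ | 2.00 |
| Laplace | $\delta-1+e^{-\delta}$ | $\delta-1+e^{-\delta}$ | 2.33 |
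| Cauchy | $\log(1+\delta^2/4)$ | $\log(1+\delta^2/4)$ | 2.99 |
| Exponential | $\delta$ | $\infty$ | 0.71 |
| Uniform | $\infty$ | $\infty$ | 0 |

### 4.2. Convex curves

Let $A=D^2\phi(s)$ be positive definite. A supporting plane of $v+q_s$ at zero shows that, given $v(0)=u>0$, the cost is least for $v(z)=(u-z^\top Az/2)^+$. Hence

$$
\kappa_+(s)=\tfrac12\Big\{\frac d{\upsilon_dK_+(s)}\Big\}^{2/(d+2)}(\det A)^{1/(d+2)}.
$$

Put $\lambda=(\det A)^{1/(d+2)}$. The substitution $v(z)=\lambda v_0(\lambda^{-1/2}A^{1/2}z)$ preserves cost, so $\kappa_-(s)$ is also $\lambda$ times a function of $K_\pm(s)$ and $d$. If $A$ is singular, then $v$ is constant along the null directions of $A$, and $\kappa_\pm(s)=0$.

Thus, when $K_\pm$ are constant, $V(\theta)$ is proportional to $\int_I(\det D^2\phi)^{1/(d+2)}$, the affine surface area of the curve. The band adapts to this quantity using convexity alone.

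## 5. Summary of theoretical properties

Coverage needs no assumption beyond the model. In particular, the jump may be arbitrarily small.

**Theorem 1.** *For every $n\ge2$, every design and every $\theta\in\Theta$,*

$$
\mathrm P_\theta\big(\hat\phi_-\le\phi\le\hat\phi_+\text{ on }[0,1]^d\ \big|\ X_1,\dots,X_n\big)\ge1-\alpha .
$$

For the results on size we use three conditions.

**Condition 1.** The $X_i$ are independent, with a common density $f$ that is continuous and positive on $[0,1]^{d+1}$.

**Condition 2.** The parameter $\theta\in\Theta$ satisfies $0<\phi<1$ and $[\phi]_\beta<\infty$, and $P_x\ne Q_x$ at every point of the graph of $\phi$.

**Condition 3.** The set $I$ is a closed cube in $[0,1]^d$. In case (c) it lies in $(0,1)^d$.

For $\theta_n=(\phi_n,P^n,Q^n)\in\Theta$, we write $\theta_n\to\theta$ if all three components converge uniformly and $\sup_n[\phi_n]_\beta<\infty$. The laws are compared in the bounded Lipschitz metric. The bound on $[\phi_n]_\beta$ is automatic in cases (a) and (b).

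**Theorem 2.** *Assume Conditions 1–3 and let $\theta_n\to\theta$. Then, under $\theta_n$,*

$$
\sup_I(\hat\phi_+-\hat\phi_-)=O_P(r),\qquad
\int_I(\hat\phi_+-\hat\phi_-)\le r\{V(\theta)+o_P(1)\}.
$$

In the converse, a *band* is any pair of functions $l_n\le u_n$, jointly universally measurable in $s$ and the data, and possibly randomised.

**Theorem 3.** *Assume Conditions 1–3 and let $c<V(\theta)$. There exist $P^n,Q^n$ with the following property. For every sequence of bands, which may use $f$, $P^n$ and $Q^n$, there are curves $\phi_n$ such that $\theta_n=(\phi_n,P^n,Q^n)\in\Theta$, $\theta_n\to\theta$ and*

$$
\mathrm P_{\theta_n}\Big(l_n\le\phi_n\le u_n\text{ on }I,\ \int_I(u_n-l_n)\le cr\Big)\to0.\tag{9}
$$

*If $\theta$ is of the additive form (2), then $\theta_n$ can be taken of that form. One can take $P^n=P$ and $Q^n=Q$ if both divergences are finite and continuous in $x$, and $\log(dP_x/dQ_x)$ has second moments under $P_x$ and $Q_x$ that are bounded in $x$.*

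Theorems 2 and 3 hold under the same conditions and over the same neighbourhoods. They identify $V(\theta)$ as the local asymptotic minimax constant at every level $\alpha$, and show that ignorance of the response laws and the design density costs nothing to first order.

The last result shows that the width must be allowed to vary along the curve, even in a problem that looks the same at every location.

**Theorem 4.** *Consider case (a), or case (b) with $\mathcal A=-\mathcal A$. Let $f=1$ and $I=[0,1]^d$. Let $\theta$ be given by (2) with $N(0,\sigma^2)$ errors, $\sigma>0$, a constant jump $g_2-g_1=\delta\neq0$ and a constant $\phi\in(0,1)$. If $c<2^{\beta/(\beta+d)}V(\theta)$, then for every sequence of bands there are $\theta_n=(\phi_n,P,Q)\to\theta$ such that*

$$
\mathrm P_{\theta_n}\Big(l_n\le\phi_n\le u_n\text{ on }I,\ \sup_I(u_n-l_n)\le cr\Big)\to0 .
$$

## Appendix A. Technical arguments

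We use the Donsker–Varadhan formula for laws on $\bar{\mathbb R}$,

$$
\mathrm{KL}(\nu\|\nu')=\sup_{u\in C(\bar{\mathbb R})}\{\nu u-\log\nu'e^u\},\tag{10}
$$

and the resulting joint convexity and lower semicontinuity of KL (Dupuis and Ellis (1997, Lemma 1.4.3)). Under Conditions 1 and 2, the functions $K_\pm$ are therefore lower semicontinuous and bounded away from zero.

On Polish spaces, the supremum of a Borel function over the sections of a Borel set is universally measurable, and near-maximisers can be chosen in a universally measurable way (Bertsekas and Shreve (1978, Section 7.7)). This covers (3), (7) and the similar suprema below. Coverage probabilities of arbitrary bands may be read as outer probabilities.

### A.1. Proof of Theorem 1

Condition on the design and take $\theta'=\theta$. By Hoeffding's inequality, (5) fails for a given pair $(W,m)$ with probability at most $\alpha/(2^{m+1}n\,\#\mathcal W)$. So $\theta$ fails Step 1 with probability at most $\alpha/(2n)$.

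By independence, $\mathrm E\,e^{\Lambda_m(s)}=1$ for all $m$ and $s$. By Markov's inequality, $\theta$ fails Step 2 with probability at most $\alpha/2$. If $\theta$ is accepted, the band contains $\phi$. ∎

### A.2. Proof of Theorem 2

Let $f_0=\min f$. Let $\Omega_n$ be the event that $\theta_n$ passes Step 1 and that $N(W)\ge f_0n|W|/2$ for every $W\in\mathcal W$ with $W\subseteq[0,1]^{d+1}$ and $n|W|\ge C_1\log n$. For large $C_1$, Chernoff's bound and A.1 give $\mathrm P(\Omega_n)\to1$.

On $\Omega_n$, any $\theta'$ that passes Step 1 satisfies

$$
\Big|\sum_{X_i\in W}(\theta'_{X_i}-\theta_{n,X_i})e_m\Big|^2\le C_2N(W)(m+\log n)\tag{11}
$$

for all $W$ and $m$, where $C_2$ is a constant.

**Lemma 1.** (i) *Take any outcomes in $\Omega_n$ and any candidates $(\psi_n,P'^n,Q'^n)$ that pass Step 1. If $x_n\to x$ and $x$ lies on the graph of $\phi$, then $P'^n_{x_n}\to P_x$ and $Q'^n_{x_n}\to Q_x$ weakly.*

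(ii) *There is a constant $C$ such that, for large $n$ and on $\Omega_n$, every candidate that passes Step 1 satisfies $\sup_I|\psi-\phi_n|\le Cr$.*

*Proof.* (i) Regard all laws as laws on $\bar{\mathbb R}$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $P'^n\to P'$ and $Q'^n\to Q'$ uniformly, and $\psi_n\to\psi$ locally uniformly on $(0,1)^d$. Define $\theta'_x$ from these limits by (1).

Let $x$ be an interior point lying on neither graph. Apply (11) to a small fixed dyadic cube $W$ whose closure contains $x$ and meets neither graph. Divide by $N(W)^2$, let $n\to\infty$, and then shrink $W$. This gives $\theta'_xe_m=\theta_xe_m$ for every $m$, so $\theta'_x=\theta_x$.

If $\psi(s)\ne\phi(s)$ for some interior $s$, then $x\mapsto\theta'_x$ is continuous near $(s,\phi(s))$. It equals $P_x$ just below that point and $Q_x$ just above it, contradicting Condition 2. Hence $\psi=\phi$. By continuity, $P'=P$ and $Q'=Q$ on the graph, which proves (i).

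(ii) Suppose that $|\psi(s)-\phi_n(s)|>Cr$ for some $s\in I$, where $C$ is large. We claim that there is a dyadic cube $J$, of side between $c_1h$ and $h$, on which $\psi-\phi_n$ has constant sign and modulus at least $Cr/4$. Here $c_1>0$ does not depend on $C$.

In cases (a) and (b), take a cube of side $h$ in $[0,1]^d$ that contains $s$. On it, $(\psi-\phi_n)/r$ is within $O(1)$ of a polynomial of degree at most $k$. By equivalence of norms on polynomials, that polynomial retains half its maximum modulus on a subcube of fixed relative size. The claim follows.

In case (c), $(\psi-\phi_n)(s+hz)/r$ is within $O(1)$ of a convex function $u(z)$ on $|z|\le1$. Put $C'=|u(0)|\ge C-O(1)$. If $u(z_0)\ge C'$ for some $|z_0|\le\frac12$, then $u\ge C'$ on a half-ball of radius $\frac12$ centred at $z_0$. Otherwise $u(0)=-C'$, and convexity gives $u\le-C'/2$ on $|z|\le\frac18$. The claim again follows.

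Now approximate $\phi_n$ on $J$ by a Taylor polynomial with rounded coefficients. The error is $O(r)$, with a constant independent of $C$. For large $C$, and then large $n$, we obtain a slab $W\in\mathcal W$ over $J$ that has height at least $Cr/8$, lies strictly between $\phi_n$ and $\psi$, and is within vertical distance $Cr/4$ of $\phi_n$. Thus $N(W)\ge f_0c_1^dC(\log n)/16$.

By Condition 2 and compactness, there are $m_0$ and $c_0>0$ such that $\max_{m\le m_0}|P_xe_m-Q_xe_m|\ge c_0$ on the graph of $\phi$. The diameter of $W$ tends to zero. By (i), for some $m\le m_0$ all the summands in (11) therefore have the same sign and modulus at least $c_0/2$. Hence $N(W)\le4C_2c_0^{-2}(m_0+\log n)$, which is a contradiction for large $C$. ∎

Part (ii) gives the first assertion of the theorem. For a candidate with curve $\psi$, and $s$ in the interior of $I$, write

$$
v_{\psi,s}(z)=(\psi-\phi_n)(s+hz)/r .
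$$

On $\Omega_n$, for accepted candidates and large $n$, these functions are bounded by $C$ and equicontinuous on each fixed ball. This holds uniformly for $s$ in compact subsets of the interior of $I$. In cases (a) and (b), equicontinuity follows from the bound on $[v_{\psi,s}]_\beta$. In case (c), it follows because adding a fixed multiple of $|z|^2$ makes $v_{\psi,s}$ convex.

For an integer $R$, let

$$
\Gamma_{n,R}(s)=\sup_{\text{accepted}}\int_{|z|\le R}\big[\{K_+(s)\wedge R\}\,v_{\psi,s}^++\{K_-(s)\wedge R\}\,v_{\psi,s}^-\big],
$$

where an empty supremum is zero.

**Lemma 2.** *For each $s$ in the interior of $I$, each $R$ and each $\eta>0$, we have $\mathrm P\{\Gamma_{n,R}(s)>\gamma+\eta\}\to0$.*

*Proof.* Put $x=(s,\phi(s))$. Let $\mu_n$ give mass $1/\log n$ to each of the points

$$
\big((S_i-s)/h,\ \{T_i-\phi_n(S_i)\}/r,\ Y_i\big).
$$

Let $\nu_\tau=P_x$ for $\tau\le0$ and $\nu_\tau=Q_x$ for $\tau>0$, and put $\mu=f(x)\,dz\,d\tau\,\nu_\tau(dy)$. If $G$ is continuous with compact support in $\mathbb R^d\times\mathbb R\times\bar{\mathbb R}$, then the identity $nh^dr=\log n$ gives $\mathrm E\mu_nG\to\mu G$ and $\operatorname{var}(\mu_nG)=O(1/\log n)$. So there are events $\Omega_n(s)\subseteq\Omega_n$, of probability tending to one, such that $\mu_n\to\mu$ vaguely along any choice of outcomes in them.

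Suppose that the lemma fails. Then, along a subsequence, there are outcomes in $\Omega_n(s)$ and accepted candidates for which $v_{\psi_n,s}$ converges locally uniformly to a bounded continuous $v$ with $C_s(v)>\gamma$.

For a score $w$, define

$$
G_w(z,\tau,y)=w(z,\tau-v(z),y)-\log\nu_{\tau-v(z)}e^{w(z,\tau-v(z),\cdot)} .
$$

This function has compact support. It is continuous because $w(z,0,y)=0$.

Fix $m$ and let $|s'-s|\le h/\log n$. Then $\Lambda_m(s')/\log n$ is the $\mu_n$-integral of a function supported in a fixed compact set. By Lemma 1(i) and the convergence of $v_{\psi_n,s}$, that function converges uniformly to $G_{w_m}$. Therefore

$$
\Lambda_m(s')/\log n\to\mu G_{w_m},\quad\text{uniformly for }|s'-s|\le h/\log n.\tag{12}
$$

We next show that $\mu G_{w_m}>\gamma$ for some $m$. Consider the disjoint open sets

$$
O_+=\{(z,\tau):|z|<R',\ -v(z)<\tau<0\},\qquad O_-=\{(z,\tau):|z|<R',\ 0<\tau<-v(z)\}.
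$$

Take $w=a_+(z,\tau)u_+(y)+a_-(z,\tau)u_-(y)$, where $u_\pm\in C(\bar{\mathbb R})$ and $a_\pm\ge0$ is continuous with compact support in $O_\pm$. As $a_\pm$ increases to the indicator of $O_\pm$, the integral $\mu G_w$ tends to

$$
f(x)\Big[\{Q_xu_+-\log P_xe^{u_+}\}\int_{|z|<R'}v^++\{P_xu_--\log Q_xe^{u_-}\}\int_{|z|<R'}v^-\Big].
$$

By (10), the supremum of this expression over $u_\pm$ and $R'$ is $C_s(v)>\gamma$. The map $w\mapsto\mu G_w$ is continuous in the uniform norm on scores with a common support. Hence $\mu G_{w_m}=\gamma+\eta'$ for some $m$ and some $\eta'>0$.

By (12), the left-hand side of (6) is at least

$$
2^{-m}\upsilon_d(h/\log n)^d\,n^{\gamma+\eta'+o(1)}=n^{\eta'+o(1)} .
$$

This tends to infinity, contradicting acceptance. ∎

The curves $\phi_n$ may oscillate on the scale $h$, so a limit of $v_{\psi,s}$ need not satisfy the constraint in (3). We remove this difficulty by averaging over $s$.

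Fix a closed cube $J$ in the interior of $I$, and write $\operatorname{av}_J$ for the average over $s\in J$. Put $q_J=\operatorname{av}_Jq_s$, and let $C_J$ be the cost with coefficients $\inf_JK_\pm$. Define

$$
\kappa_{\pm,J}=\sup\{\pm v(0):\ |v|\le C,\ v+q_J\text{ is admissible},\ C_J(v)\le\gamma\}.
$$

By Lemma 2 and bounded convergence, $\operatorname{av}_J\Gamma_{n,R}\le\gamma+o_P(1)$ for each $R$. A diagonal choice gives events $\Omega_n'\subseteq\Omega_n$, of probability tending to one, along which $\limsup_n\operatorname{av}_J\Gamma_{n,R}\le\gamma$ for every $R$.

Take outcomes in $\Omega_n'$ for which some candidate is accepted. For each $s\in J$, choose an accepted curve $\psi_s$ with $\psi_s(s)\ge\hat\phi_+(s)-r/n$. This can be done measurably in $s$, using a countable dense set of accepted curves. Put

$$
\bar v_n(z)=\operatorname{av}_Jv_{\psi_s,s}(z),\qquad \Phi_n(z)=r^{-1}\operatorname{av}_J\phi_n(s+hz).
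$$

On each fixed ball, $\bar v_n+\Phi_n$ is eventually admissible, being an average of admissible functions.

Differentiating the average turns $D^{k+1}\Phi_n(z)$ into $h^{k+1-\beta}|J|^{-1}$ times a boundary integral of $D^k\phi_n$ over $\partial(J+hz)$. Moreover, $D^k\phi_n\to D^k\phi$ uniformly. Thus $D^{k+1}\Phi_n$ converges locally uniformly, to zero if $\beta$ is not an integer and to $\operatorname{av}_JD^\beta\phi$ if it is. In both cases $\Phi_n$, minus its Taylor polynomial of degree $k$ at zero, converges locally uniformly to $q_J$.

The sequence $\bar v_n$ is relatively compact under locally uniform convergence. Any limit point $v$ satisfies $|v|\le C$, and $v+q_J$ is admissible. Since $v\mapsto v^\pm$ are convex, Jensen's inequality and the bound on $\operatorname{av}_J\Gamma_{n,R}$ give $C_J(v)\le\gamma$. Hence $v(0)\le\kappa_{+,J}$. Treating $\hat\phi_-$ in the same way, we obtain

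$$
r^{-1}\operatorname{av}_J(\hat\phi_+-\hat\phi_-)\le\kappa_{+,J}+\kappa_{-,J}+o_P(1).\tag{13}
$$

This is trivially true when no candidate is accepted.

Finally, partition $I$ dyadically. For almost every $s$, as the cube $J$ containing $s$ shrinks, we have $q_J\to q_s$ by Lebesgue's theorem and $\inf_JK_\pm\to K_\pm(s)$ by lower semicontinuity. The Arzelà–Ascoli theorem and Fatou's lemma then give $\limsup\kappa_{\pm,J}\le\kappa_\pm(s)$. Also $0\le\kappa_{\pm,J}\le C$.

Multiply (13) by $|J|$ and sum over the cubes in the interior of $I$. By Lemma 1(ii), the remaining cubes contribute at most $2C$ times their total volume. Refining the partition and applying the reverse Fatou lemma completes the proof. ∎

### A.3. Proof of Theorem 3

We may assume that $c\ge0$. We construct priors on the curve under which the probability in (9) tends to zero, uniformly over all bands.

**Part 1.** (*Local perturbations.*) Convolving a function $v$ in (3) with a smooth, compactly supported probability density preserves admissibility of $v+q_s$ and does not increase the cost. The same is true of multiplication by a constant in $(0,1)$, which reduces the cost proportionally. Both operations can be made to change $v(0)$ arbitrarily little.

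By monotone convergence and measurable selection, there are therefore $M<\infty$, $\eta>0$ and functions $v_{s,\pm}\in C^{k+1}$, defined for almost every $s\in I$, with the following properties:

- their derivatives of orders $0,\dots,k+1$ are bounded by $M$;
- $v_{s,\pm}+q_s$ is admissible and $\pm v_{s,\pm}(0)\ge0$;
- $C_s(v_{s,\pm})\le\gamma-3\eta$;
- $\int_I\{v_{s,+}(0)-v_{s,-}(0)\}\,ds>c$.

**Part 2.** (*Regular laws.*) Fix a small $\epsilon>0$. If $P$ and $Q$ satisfy the conditions in the last sentence of the theorem, put $P^\epsilon=P$ and $Q^\epsilon=Q$. Otherwise, in the additive model, convolve the error law with a Cauchy law of scale $\epsilon$. In the remaining case, put

$$
P_x^\epsilon=\{(1-\epsilon)P_x+\epsilon Q_x\}*N(0,\epsilon^2),\qquad
Q_x^\epsilon=\{(1-\epsilon)Q_x+\epsilon P_x\}*N(0,\epsilon^2).
$$

These operations preserve the modulus $\omega$, and the new laws tend uniformly to the old as $\epsilon\to0$. By convexity and the data-processing inequality, neither divergence increases.

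After either smoothing, the log-likelihood ratios are bounded. In the Cauchy case this holds because the error density has a Lipschitz logarithm. By Scheffé's lemma, the densities are also $L^1$-continuous in $x$. So in all cases the two divergences are finite and continuous on $[0,1]^{d+1}$, and the log-likelihood ratios have bounded second moments.

**Part 3.** (*Admissible curves.*) In case (a), let $p_0=0$. In cases (b) and (c), let $p_0$ be a polynomial of degree $\beta$ such that $\mathcal A$ contains a closed ball of radius $\varrho>0$ about $D^\beta p_0$.

Rescaling $\phi$ slightly about the centre of the cube and then mollifying gives smooth admissible functions $\tilde\phi$ that approximate $\phi$ uniformly. For integer $\beta$, their derivatives of order $\beta$ also approximate $D^\beta\phi$ in measure. Put

$$
\phi^0=(1-a)\tilde\phi+ap_0 .
$$

Choose $a\in(0,\epsilon]$ and then $\tilde\phi$ so that:

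- $0<\phi^0<1$ and $\|\phi^0-\phi\|_\infty\le\epsilon$;
- the coefficients $K_\pm$ of $(\phi^0,P^\epsilon,Q^\epsilon)$ are at most $1+\eta$ times those of $\theta$;
- for integer $\beta$, we have $|D^\beta\tilde\phi-D^\beta\phi|\le a\varrho/3$ outside an exceptional set of measure at most $\epsilon$.

The second requirement can be met by Part 2, since the original $K_\pm$ are bounded away from zero.

Let $\chi$ be smooth and supported in the unit ball, with $0\le\chi\le1$ and $\chi(0)=1$. For large $R$, put

$$
b_{s,\pm}(z)=(1-a)\chi(z/R)\,v_{s,\pm}(z).
$$

Tile $\mathbb R^d$ with cubes of side $R^2h$, and call those contained in $I$ *blocks*. Call $s$ *good* if it lies in a block at distance at least $2Rh$ from its boundary, is not in the exceptional set, and has $v_{s,\pm}$ defined. For small $\epsilon$ and large $R$, there is $c'>0$ such that, for all large $n$,

$$
\int_{\text{good}}\{b_{s,+}(0)-b_{s,-}(0)\}\,ds\ge c+c'.\tag{14}
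$$

In each block, add to $\phi^0$ at most one bump $rb_{s,\pm}\{(\cdot-s)/h\}$, with $s$ good. We check that the resulting curve is admissible for large $R$ and then large $n$.

For integer $\beta$, its derivative of order $\beta$ at a point $s+hz$ in the support of a bump equals

$$
(1-a)\{D^\beta\phi(s)+\chi(z/R)D^\beta v_{s,\pm}(z)\}+aD^\beta p_0+\Delta,
$$

where $|\Delta|\le a\varrho/3+O(1/R)+o(1)\le a\varrho$. The term in braces belongs to $\mathcal A$ by convexity, and hence so does the whole expression.

In case (a), Leibniz's rule gives $[b_{s,\pm}]_\beta\le(1-a)L+O(R^{k-\beta})\le(1-a/2)L$. For two points at distance at most $Rh$, at most one bump contributes to the Hölder quotient, and the smooth function $\phi^0$ contributes $o(1)$. For two points further apart, the bumps contribute $O(R^{k-\beta})$ and $\phi^0$ contributes at most $(1-a)L$. The quotient is at most $L$ in both cases.

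For large $n$, all these curves take values in $(0,1)$. Their seminorms $[\cdot]_\beta$ are bounded independently of $\epsilon$, $R$ and $n$.

**Part 4.** (*The prior.*) Put $\pi_n=1/\log n$. Independently for each block, leave the curve unchanged with probability $1-\pi_n$. Otherwise choose $s$ uniformly in the block and a sign at random, and add the corresponding bump if $s$ is good. Generate the data using $P^\epsilon$ and $Q^\epsilon$.

The likelihood factorises over blocks, so the choices in different blocks are independent under the posterior distribution.

Let $\rho(s,\pm)$ be the likelihood ratio of the choice $(s,\pm)$ to no change, and let $\bar\rho_B$ be its average over the pairs in block $B$. If $B$ was left unchanged, these ratios are almost surely well defined and $\mathrm E\bar\rho_B\le1$.

In such a block, for good $s$, the variable $-\log\rho(s,\pm)$ is a sum of $n$ independent terms. A term is nonzero only if its design point lies between the two curves. By Parts 1–3, and since $\gamma<1$, the sum has mean at most

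$$
\{(1+\eta)(\gamma-3\eta)+o(1)\}\log n\le(\gamma-2\eta)\log n
$$

and variance $O(\log n)$, uniformly in $s$.

Call a pair $(s,\pm)$, with $s$ good, *typical* if its block $B$ was left unchanged, $\bar\rho_B\le\log n$, and $\rho(s,\pm)\ge n^{\eta-\gamma}$. By the inequalities of Markov and Chebyshev, and Fubini's theorem, the atypical pairs have Lebesgue measure $o_P(1)$. This statement does not involve the band.

Now take any band. Call a pair $(s,\pm)$, with $s$ good, *excluded* if

$$
\phi^0(s)+rb_{s,\pm}(0)\notin[l_n(s),u_n(s)] .
$$

If neither sign is excluded at $s$, then the width at $s$ is at least $r\{b_{s,+}(0)-b_{s,-}(0)\}$. So, by (14), on the event $\int_I(u_n-l_n)\le cr$ the excluded pairs have measure at least $c'/(2M)$.

Let $p_B$ be the posterior probability that an excluded pair was chosen in block $B$. The posterior density of a typical pair is

$$
\frac{\pi_n\rho(s,\pm)}{2|B|(1-\pi_n+\pi_n\bar\rho_B)}\ge\frac{\pi_nn^{\eta-\gamma}}{2R^{2d}h^d(1+\log n)}=n^{\eta+o(1)} .
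$$

On the same event, therefore,

$$
\sum_Bp_B\ge n^{\eta+o(1)}\{c'/(2M)-o_P(1)\}.
$$

The band covers the curve only if no excluded pair was chosen. Its posterior probability of coverage is thus at most $\prod_B(1-p_B)\le\exp(-\sum_Bp_B)$. It follows that the prior average of the probability in (9) tends to zero, uniformly over all bands.

This holds for each small fixed $\epsilon$, and hence for a sequence $\epsilon_n$ that decreases to zero sufficiently slowly and does not depend on the bands. Take $P^n=P^{\epsilon_n}$ and $Q^n=Q^{\epsilon_n}$. Given the bands, choose $\phi_n$ among the curves generated by the prior so that the probability in (9) does not exceed its prior average. Then $\theta_n\to\theta$ and (9) holds. ∎

### A.4. Proof of Theorem 4

Here $q_s=0$, $K_\pm=K=\delta^2/(2\sigma^2)$ and $\kappa_\pm=V(\theta)/2$. The scaling $v\mapsto\lambda^\beta v(\cdot/\lambda)$, with $\lambda^{\beta+d}=2$, doubles the cost and multiplies $v(0)$ by $2^{\beta/(\beta+d)}$.

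Apply this scaling and then Parts 1 and 3 of A.3, with $\phi^0=\phi$. We obtain a nonzero, compactly supported $b$ such that

$$
2b(0)>c,\qquad K\int|b|<2\gamma .
$$

Moreover, for large $n$, adding $\pm rb\{(\cdot-s_B)/h\}$ at the centre $s_B$ of every block gives an admissible curve with values in $(0,1)$, whatever the signs. Let the signs be independent and equally likely.

Let $N_B$ be the number of design points between the two possible curves in block $B$. By Chebyshev's inequality, there is $\eta>0$ such that, with probability tending to one, at least half the blocks satisfy

$$
1\le KN_B\le4(\gamma-\eta)\log n .
$$

Given the design and the signs, the log-likelihood ratios of the true sign to the false one are independent across blocks, with laws $N(KN_B,2KN_B)$. For a block satisfying the last display, this log-likelihood ratio lies in $[-1,1]$ with probability at least a constant times

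$$
(KN_B)^{-1/2}e^{-KN_B/4}\ge n^{\eta-\gamma+o(1)} .
$$

There are $n^{\gamma+o(1)}$ blocks. So the number $Z_n$ of blocks whose log-likelihood ratio lies in $[-1,1]$ tends to infinity in probability.

A band of maximal width at most $cr$ excludes at least one sign in every block. Its posterior probability of coverage is therefore at most $\{e/(1+e)\}^{Z_n}$, which tends to zero in probability. Choosing $\phi_n$ as at the end of A.3 completes the proof. ∎
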